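\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Ssp}{\mathbb{S}}
\newcommand{\Stp}{\mathbb{S}^{\otimes2}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\tY}{\widetilde Y}

\begin{document}

\title[A Short Proof of the SSFR Convergence Rate]{Synthetic Surrogate Functional Regression: A Short Proof of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimating spatially varying covariate effects is difficult when the target image is missing for many subjects. Synthetic surrogate functional regression (SSFR), introduced by Wang, Long, Yu, Gu and Wang, borrows information from a synthetic image that is available for everyone. Their main theorem bounds the squared $L_2$ error of the estimator by $O_p(n_O^{-1}+|\triangle|^{2(d+1)})$, where $n_O$ is the number of observed target images, $|\triangle|$ the mesh size and $d$ the spline degree. We give a short proof. After a change of variables, we test the second-stage normal equation against the estimation error and control the random terms by the variance formula for a mean in Hilbert space. No partialled Gram matrix, exponential inequality or maximal inequality is needed. We state three conventions used in the original proof and show that the theorem fails if any one of them is dropped. We also observe that the original nondegeneracy condition on the surrogate forces the spline space to have bounded dimension. A second use of the same normal equation shows that a small ridge penalty can replace this condition.
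\end{abstract}

\maketitle

\section{Introduction}

In many neuroimaging cohorts an expensive modality is acquired for only some participants, while a synthetic version of it can be generated for all of them. Wang, Long, Yu, Gu and Wang \cite{W} proposed \emph{synthetic surrogate functional regression} (SSFR) for this setting. The first stage regresses the synthetic images on the covariates. The second regresses the observed target images on the covariates and the synthetic images. Their main result \cite[Theorem 4.2]{W} gives the convergence rate of the estimator that combines the two fits, whether or not the synthetic images have the correct regression function.

Corrections of this kind go back to regression estimation in survey sampling \cite{SSW} and double sampling \cite{CC}. They reappear in prediction-powered inference \cite{PPI} and in synthetic surrogate analysis of scalar traits \cite{McCaw}, and versions with function-valued outcomes are studied in \cite{CGL,ZL}. For the SSFR rate, the only proof we know is that of \cite[Supplement C]{W}, which contains eighteen lemmas and four intermediate theorems. It controls empirical inner products of basis functions by truncation and Bernstein's inequality. It then partials each block of the second-stage design out of the other, and bounds the conditioning, noise, approximation bias and ridge bias of each block separately.

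We keep the two blocks together. Let $\nu$ and $U$ be the second-stage coefficient function and kernel, and let $\beta_0$ be the surrogate coefficient function. In the variables $(\nu+U\beta_0,U)$, the regressors are the covariates and the surrogate \emph{error}, which are uncorrelated. Testing the normal equation against the estimation error then gives one quadratic inequality for both blocks. Its random coefficients are norms of a few sample means, and their variances do not depend on the dimension of the spline space.

The ingredients are not new. The quadratic inequality is the basic inequality of penalized least squares \cite{vdG}. The splitting of the surrogate into its mean and its error is used in \cite[Section C.6]{W} to study Gram matrices. Second-moment bounds in Hilbert--Schmidt norm are standard in functional regression \cite{HH}, as are scaling arguments in spline theory \cite{LS}. The idea that a ridge coefficient need only stay bounded appears in model-assisted survey estimation \cite[Result 3.3]{DGH}.

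This paper makes three contributions. First, we prove the theorem of \cite{W}, including the first-stage rate, from two elementary lemmas and one proposition. We use no result of \cite{W}. Second, we identify three conventions that the original proof relies on and without which the printed statement is false. Third, we obtain the same rate without a uniform lower bound on the surrogate covariance. This extension matters because that bound cannot hold for growing spline spaces.

Section \ref{sec:model} recalls the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} discusses them. The formal assumptions and all proofs are in Supplement \ref{sec:proofs}.

\section{The SSFR Model and Its Estimation Method}\label{sec:model}

\subsection{Joint Functional Regression Model}

Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral domain. We write $\|\cdot\|$ for the $L_2$ norm on $\Omega$ or $\Omega^2$, and $|\cdot|$ for the Euclidean norm. A kernel $V$ acts by $(Vf)(z)=\int_\Omega V(z,z')f(z')\,dz'$, so that $\|Vf\|\le\|V\|\,\|f\|$. Operators act componentwise on vectors of functions, and inner products are summed over components.

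Subject $i\in\{1,\dots,n\}$ has covariates $\X_i=(1,X_{i1},\dots,X_{ip})^\top$, a surrogate image $\tY_i$ and a target image $Y_i$. The target is observed when $R_i=1$ and missing when $R_i=0$, and $n_O=\sum_iR_i$. The model of \cite{W} is
\begin{equation}\label{eq:model}
\begin{aligned}
\tY_i&=\X_i^\top\beta_0+\eps_i,\\
Y_i&=\X_i^\top\alpha_0+U\eps_i+\zeta_i=\X_i^\top\nu_0+U\tY_i+\zeta_i,
\qquad \nu_0=\alpha_0-U\beta_0 .
\end{aligned}
\end{equation}
Here $\eps_i$ is the surrogate error, written $\eps_{S,i}$ in \cite{W}, $U$ is the co-kriging kernel, and $\zeta_i$ is the co-kriging residual. The goal is to estimate $\alpha_0=(\alpha_{0,0},\dots,\alpha_{0,p})^\top$.

\subsection{The Two-stage Estimator}

Let $\triangle$ be a tetrahedral partition of $\Omega$ with longest edge $h=|\triangle|$. Let $\Ssp=\mathcal S_d^r(\triangle)$ be the space of $C^r$ piecewise polynomials of degree at most $d$, where $d\ge1$, and let $\Stp=\Ssp\otimes\Ssp$. For $V\in\Stp$, let $b(V)$ be its coefficient vector in the tensor-product Bernstein basis. Given voxel centres $z_1,\dots,z_N$, define
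\[
\langle f,g\rangle_N=\frac1N\sum_{j=1}^Nf(z_j)g(z_j),
\qquad
\cE(g)=\sum_{T\in\triangle}\int_T\sum_{k=1}^3(\partial_k^2g)^2,
\]
and let $\|\cdot\|_N$ be the associated discrete seminorm. Given weights $w_i$, put $W_O=\sum_iR_iw_i$ and write
\[
\PP_nf=\frac1n\sum_{i=1}^nf_i,\qquad \PP_Of=\frac1{W_O}\sum_{i=1}^nR_iw_if_i .
\]

After division by $nN$ and $N$ respectively, criteria (5) and (6) of \cite{W} read
\begin{gather}
\PP_n\|\tY-\X^\top\beta\|_N^2+J_1(\beta),\qquad \beta\in\Ssp^{p+1},\label{eq:stage1}\\
\PP_O\|Y-\X^\top\nu-V\tY\|_N^2+J_2(\nu)+K(V),\qquad(\nu,V)\in\Ssp^{p+1}\times\Stp,\label{eq:stage2}
\end{gather}
where
\[
J_1(\beta)=\sum_{\ell=0}^p\frac{\lambda_\ell}{nN}\cE(\beta_\ell),\qquad
J_2(\nu)=\sum_{\ell=0}^p\frac{\lambda'_\ell}{N}\cE(\nu_\ell),\qquad
K(V)=\frac{\tau_U}N|b(V)|^2 .
\]
As in \cite[Section C.6]{W}, the kernel ranges over $\Stp$. The penalty parameters are nonnegative, and we allow different roughness parameters in the two stages. Let $\wh\beta$ and $(\wh\nu,\wh U)$ be any minimizers of \eqref{eq:stage1} and \eqref{eq:stage2}. The SSFR estimator is
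\[
\wh\alpha=\wh\nu+\wh U\wh\beta .
\]

\section{Theoretical Properties}\label{sec:theory}

Our Assumptions \ref{B:mesh}--\ref{B:penalty} are listed in Section \ref{ssec:assumptions}. They ask for a regular mesh resolved by the voxels, approximable coefficient functions, ignorable missingness, bounded moments and bounded penalties. The labels A1--A8 always refer to the assumptions of \cite{W}.

Let $\Gamma$ be the covariance kernel of $\eps_i$. Let $\rho$ be a deterministic sequence such that $\max_\ell\lambda'_\ell/N\le\rho$ with probability tending to one. Define
\[
\kappa=\min_{g\in\Ssp,\ \|g\|=1}\langle g,\Gamma g\rangle,\qquad
r_\tau=\frac{\tau_U}{Nh^6},\qquad
\delta=n^{-1/2}+h^{d+1}+\rho^{1/2}.
\]
Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Consistency and Convergence Rate}

\begin{theorem}[First-stage rate]\label{thm:first}
Under Assumptions \ref{B:mesh}--\ref{B:penalty}, $\|\wh\beta-\beta_0\|^2=O_p(n^{-1}+h^{2(d+1)})$.
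\end{theorem}

\begin{theorem}[Rate of the SSFR estimator]\label{thm:main}
Suppose that Assumptions \ref{B:mesh}--\ref{B:penalty} hold, together with one of the following conditions:
\begin{itemize}
\item[(i)] $\kappa\ge c$ and $r_\tau=O(\delta)$;
\item[(ii)] $\rho h^{-4}=O(\delta)$, and either $\kappa/\delta\to\infty$ or $r_\tau\ge c\delta$.
\end{itemize}
Then, for $\ell=0,\dots,p$,
\[
\|\wh\alpha_\ell-\alpha_{0,\ell}\|^2=O_p\big(n_O^{-1}+h^{2(d+1)}+\rho\big).
\]
The oracle estimator $\wh\nu+\wh U\beta_0$ satisfies the same bound.
\end{theorem}

No relation between $\beta_0$ and $\alpha_0$ is assumed, so misspecified surrogates are covered. Condition (i) is supplied by A5 and A7, and it allows $\tau_U=0$.

\subsection{Relation to the Original Assumptions}

The proof in \cite{W} uses three conventions that are not spelled out in A1--A8.
\begin{itemize}
\item[(a)] \emph{Approximation order.} The true functions can be approximated from $\Ssp$ with uniform error $O(h^{d+1})$. In \cite[Section C.3]{W} this comes from a theorem for $d\ge6r+3$.
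\item[(b)] \emph{Missingness.} Subjects are independent, the propensity is fitted from the pairs $(\X_i,R_i)$, and missingness at random covers both images: $R_i\perp(Y_i,\tY_i)\mid\X_i$. Assumption A6 mentions only $Y_i$, but \cite[Section C.6]{W} applies the inverse-probability identity to functions of $\tY_i$.
\item[(c)] \emph{Penalty scale.} The second-stage roughness penalty is negligible, in the sense that $\rho=O(n^{-1})$. In \cite[Section C.6]{W} this penalty is treated like that of the first stage and is then omitted. That treatment corresponds to $\lambda'_\ell=\lambda_\ell/W_O$, for which (c) follows from the condition $\lambda_\ell\to0$ in A7. With the printed normalization $\lambda'_\ell=\lambda_\ell$, (c) follows whenever $N\ge cn$.
\end{itemize}
Section \ref{ssec:examples} shows that the claimed rate can fail under A1--A8 if any one of these is dropped.

\begin{corollary}[Theorem 4.2 of \cite{W}]\label{cor:source}
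Under A1--A8 and conventions (a)--(c), for $\ell=0,\dots,p$,
\begin{equation}\label{eq:rate}
\|\wh\alpha_\ell-\alpha_{0,\ell}\|_{L_2(\Omega)}^2=O_p\big(n_O^{-1}+|\triangle|^{2(d+1)}\big),
\end{equation}
and the oracle estimator satisfies the same bound. If (c) is dropped and $\lambda'_\ell=\lambda_\ell$, the bound holds with the additional term $\max_\ell\lambda_\ell/N$.
\end{corollary}

\begin{remark}[Scope of the nondegeneracy condition]\label{rem:trace}
Summing $\langle g,\Gamma g\rangle=\E\langle g,\eps_i\rangle^2$ over an orthonormal basis of $\Ssp$ gives $\kappa\dim\Ssp\le\E\|\eps_i\|^2\le C$. Hence A5, and likewise condition (i), can hold only when $\dim\Ssp$ stays bounded. This excludes the spaces with $r=0$ or $d\ge6r+3$, which approximate every smooth function as $h\to0$. Our proof does not exploit this restriction. Proposition \ref{prop:second} is free of the dimension and shows how the error depends on $\kappa$, and condition (ii) covers growing spaces.
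\end{remark}

\begin{corollary}[Robustness to a degenerate surrogate]\label{cor:ridge}
Let $\lambda'_\ell=\lambda_\ell/W_O$. In Corollary \ref{cor:source}, delete the eigenvalue condition from A5 and replace the ridge condition in A7 by $cn^{-1/2}\le r_\tau\le C$. Then \eqref{eq:rate} still holds.
\end{corollary}

The choice $r_\tau\asymp n^{-1/2}$ is already allowed by A7. For this choice the eigenvalue condition can simply be removed.

\section{Conclusion and Discussion}\label{sec:conclusion}

The SSFR rate follows from one test of the normal equation in each stage. Working with norms of functions, instead of individual spline coefficients, makes all bounds uniform over the spline space by the Cauchy--Schwarz inequality. One further test shows that the kernel estimate need not be consistent. In the error of $\wh\alpha$ it multiplies only quantities that are already of the desired order, so boundedness suffices.

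Our results concern rates in $L_2$. They do not establish the efficiency gain of SSFR or the validity of the bootstrap confidence corridors of \cite{W}. We also do not claim that the threshold $n^{-1/2}$ in Corollary \ref{cor:ridge}, or the term $\rho$ in Theorem \ref{thm:main}, is best possible.

\appendix
\renewcommand{\appendixname}{Supplement}
\section{Theoretical Results and Technical Proofs}\label{sec:proofs}
\numberwithin{equation}{section}
\setcounter{equation}{0}

Inequalities with constants $c,C$ are asserted on events whose probability tends to one. These events and all $O_p$ factors are the same for every test function. We write $(f\otimes g)(z,z')=f(z)g(z')$. For kernels we set $\langle V,V'\rangle_N=\int_\Omega\langle V(\cdot,z'),V'(\cdot,z')\rangle_N\,dz'$.

We use the same letter for a nonnegative quadratic form $J$ and its bilinear form. Expanding $J(x+y/2)\ge0$ gives
\begin{equation}\label{eq:penalty}
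-J(x+y,x)\le J(y)/4 .
\end{equation}

\subsection{Technical Assumptions}\label{ssec:assumptions}

The domain $\Omega$ and the integers $p,d,r$ are fixed, and $n\to\infty$.

\begin{assumption}[Mesh and voxels]\label{B:mesh}
Every tetrahedron of $\triangle$ contains a ball of radius $ch$. The voxel centres are the points in $\Omega$ of a cubic lattice with spacing of order $N^{-1/3}$. Moreover, $h\to0$ and $N^{1/3}h\to\infty$.
\end{assumption}

\begin{assumption}[Smoothness and approximation]\label{B:smooth}
The functions $\alpha_{0,\ell}$ and $\beta_{0,\ell}$ and the sections $U(z,\cdot)$ and $U(\cdot,z')$ form a bounded family in $\mathcal W^{2,\infty}(\Omega)$. Each of them is within $Ch^{d+1}$ of $\Ssp$ in the supremum norm.
\end{assumption}

\begin{assumption}[Design and weights]\label{B:design}
The pairs $(\X_i,R_i)$ are i.i.d.\ with a fixed law, $\E|\X|^2<\infty$, and $\E(R\X\X^\top)$ is positive definite. The weights lie in $[c,C]$ and are measurable with respect to $\mathcal F=\sigma(\X_i,R_i:i\le n)$.
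\end{assumption}

\begin{assumption}[Error processes]\label{B:error}
The processes $\eps_1,\zeta_1,\dots,\eps_n,\zeta_n$ are centred, mutually independent and independent of $\mathcal F$. The $\eps_i$ have common covariance $\Gamma$, and
\[
\sup_{z\in\Omega}\E\{\eps_i(z)^2+\zeta_i(z)^2\}+\E\|\eps_i\|^4\le C .
\]
\end{assumption}

\begin{assumption}[Penalties]\label{B:penalty}
We have $\max_\ell\lambda_\ell=O(N)$, $\rho=O(1)$ and $r_\tau=O(1)$.
\end{assumption}

The errors need not be continuous. In particular, they may contain measurement noise that is constant on each voxel. Assumption \ref{B:design} gives $n_O/n\to\E R>0$, so $n_O\asymp W_O\asymp n$.

\subsection{Properties of Splines and Weighted Averages}

Let $Q$ be the $L_2$-orthogonal projection onto $\Ssp$. Set
\[
\beta^*=Q\beta_0,\qquad \nu^*=Q\nu_0,\qquad U^*=QUQ\in\Stp .
\]

\begin{lemma}[Spline bounds]\label{lem:spline}
Under Assumptions \ref{B:mesh} and \ref{B:smooth}, the following hold for large $n$.
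\begin{itemize}
\item[(1)] For $g\in\Ssp$ and $V\in\Stp$,
\[
\|g\|_N\asymp\|g\|,\qquad \|V\|_N\asymp\|V\|\asymp h^3|b(V)|,\qquad \cE(g)\le Ch^{-4}\|g\|^2 .
\]
\item[(2)] For each component $g$ of $\beta_0$ or $\nu_0$,
\begin{equation}\label{eq:approx}
\|g-Qg\|+\|g-Qg\|_N\le Ch^{d+1},\qquad \cE(Qg)^{1/2}\le C .
\end{equation}
\item[(3)] We have $\|U-U^*\|\le Ch^{d+1}$, and $\|(U-U^*)f\|_N\le Ch^{d+1}\|f\|$ for all $f\in L_2(\Omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $q$ be a polynomial of degree at most $d$ with Bernstein coefficients $\gamma$ on $T\in\triangle$. Map $T$ affinely onto a fixed tetrahedron, where all norms on such polynomials are equivalent. This gives
\[
\int_Tq^2\asymp h^3|\gamma|^2,\qquad
\sup_T\big(q^2+h^2|\nabla q|^2+h^4|\nabla^2q|^2\big)\le Ch^{-3}\int_Tq^2 .
\]
The first relation says that the Gram matrix of the Bernstein basis has eigenvalues of order $h^3$. Its Kronecker square therefore has eigenvalues of order $h^6$, which gives $\|V\|\asymp h^3|b(V)|$. The second relation gives the bound on $\cE$, even for discontinuous piecewise polynomials.

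Let $a$ be the lattice spacing. The voxels meeting $\partial T$ have total volume $O(ah^2)$. On each voxel inside $T$, the oscillation of $q^2$ is at most $Cah^{-4}\int_Tq^2$. Hence, however lattice points on shared faces are assigned,
\[
\Big|a^3\sum_{z_j\in T}q(z_j)^2-\int_Tq^2\Big|\le C\frac ah\int_Tq^2 .
\]
Since $a/h\to0$, summing over $T$ gives $\|g\|_N\asymp\|g\|$. Applying this to the sections $V(\cdot,z')$ gives $\|V\|_N\asymp\|V\|$.

(2) First let $g$ belong to the family in Assumption \ref{B:smooth}, and choose $g_1\in\Ssp$ with $\|g-g_1\|_\infty\le Ch^{d+1}$. The identity $g-Qg=(g-g_1)-Q(g-g_1)$ and part (1) give the first bound in \eqref{eq:approx}. Taylor expansion on each tetrahedron gives a piecewise affine $g_2$ with $\|g-g_2\|\le Ch^2$. Therefore
\[
\cE(Qg)=\cE(Qg-g_2)\le Ch^{-4}\|Qg-g_2\|^2\le C .
\]
Both left sides in \eqref{eq:approx} are seminorms in $g$. By Minkowski's inequality, \eqref{eq:approx} extends to $Uf=\int U(\cdot,z')f(z')\,dz'$ with an extra factor $\|f\|$ on the right. In particular, it holds for the components of $\nu_0=\alpha_0-U\beta_0$.

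(3) Write $U-U^*=(I-Q)U+QU(I-Q)$. Applying \eqref{eq:approx} to the sections of $U$ shows that both terms have norm $O(h^{d+1})$. For the discrete bound, we have just shown that $\|(I-Q)Uf\|_N\le Ch^{d+1}\|f\|$, and part (1) applies to the spline $QU(I-Q)f$.
\end{proof}

From now on we pass between $\|\cdot\|$ and $\|\cdot\|_N$ on splines without comment. The next lemma contains all the probability that is needed.

\begin{lemma}[Weighted averages]\label{lem:average}
Suppose that Assumptions \ref{B:design} and \ref{B:error} hold, and let $\PP$ be $\PP_n$ or $\PP_O$. Then $\PP(\X\X^\top)\succeq cI$ and $\PP(|\X|^2+\|\eps\|^2)=O_p(1)$. Moreover, each of
\[
\|\PP(\X\eps)\|,\quad\|\PP(\X\eps)\|_N,\quad\|\PP(\X\zeta)\|_N,\quad
\|\PP(\zeta\otimes\eps)\|_N,\quad\|\PP(\eps\otimes\eps)-\Gamma\|
\]
is $O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}
Work on the event $\{n_O\ge cn\}\in\mathcal F$. There $\PP f=\sum_i\omega_if_i$, where the $\omega_i$ are $\mathcal F$-measurable, sum to one, and satisfy $cR_i/n\le\omega_i\le C/n$. The first two claims follow from the law of large numbers and Markov's inequality.

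Each of the five remaining quantities is the norm of a sum $\sum_i\omega_i\Xi_i$ in a Hilbert space $H$. Given $\mathcal F$, the $\Xi_i$ are independent and centred, and $\E(\|\Xi_i\|_H^2\mid\mathcal F)\le C(1+|\X_i|^2)$ by Assumption \ref{B:error}. The cross terms vanish, so
\[
\E\Big(\Big\|\sum_i\omega_i\Xi_i\Big\|_H^2\,\Big|\,\mathcal F\Big)
\le\frac C{n^2}\sum_i(1+|\X_i|^2).
\]
The right side has expectation $O(n^{-1})$, and Markov's inequality applies.
\end{proof}

\subsection{Convergence Rate of the First-Stage Estimator}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Let $v=\wh\beta-\beta^*$. The derivative of \eqref{eq:stage1} at $\wh\beta$ in the direction $v$ vanishes, so
\[
\PP_n\|\X^\top v\|_N^2
=\langle\PP_n(\X\eps),v\rangle_N
+\PP_n\langle\X^\top(\beta_0-\beta^*),\X^\top v\rangle_N
-J_1(v+\beta^*,v).
\]
By \eqref{eq:penalty}, \eqref{eq:approx} and Assumption \ref{B:penalty}, $-J_1(v+\beta^*,v)\le J_1(\beta^*)/4\le C/n$. Lemmas \ref{lem:spline} and \ref{lem:average} now give
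\[
c\|v\|^2\le O_p(n^{-1/2}+h^{d+1})\|v\|+C/n .
\]
Thus $\|v\|=O_p(n^{-1/2}+h^{d+1})$. Since $\|\beta^*-\beta_0\|\le Ch^{d+1}$, the theorem follows.
\end{proof}

\subsection{Convergence Rate of the SSFR Estimator}

We measure the second-stage error by
\[
\wh V=\wh U-U^*\in\Stp,\qquad \wh u=\wh\nu-\nu^*+\wh V\beta_0\in\Ssp^{p+1}.
\]
Let $\kappa_*=\kappa$ if $n^{1/2}\kappa\to\infty$, and let $\kappa_*=0$ otherwise. Put $s=\kappa_*+r_\tau$. Since $\kappa\le\E\|\eps_i\|^2$, we have $s=O(1)$.

\begin{proposition}[Second-stage error]\label{prop:second}
Under Assumptions \ref{B:mesh}--\ref{B:penalty}, if $ns\to\infty$, then
\[
\|\wh u\|+\|\wh V\|=O_p\{(\delta+r_\tau)/s\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1 (normal equation).} For $(u,V)\in\Ssp^{p+1}\times\Stp$, put $D_i(u,V)=\X_i^\top u+V\eps_i\in\Ssp$. By \eqref{eq:model}, the residual at $(\nu^*,U^*)$ is
\[
\xi_i=\zeta_i+\X_i^\top(\nu_0-\nu^*)+(U-U^*)\tY_i .
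\]
Since $\X_i^\top(\wh\nu-\nu^*)+\wh V\tY_i=D_i(\wh u,\wh V)$, the fitted residual is $\xi_i-D_i(\wh u,\wh V)$. The first-order condition for \eqref{eq:stage2} is therefore
\begin{equation}\label{eq:normal}
\PP_O\big\langle\xi-D(\wh u,\wh V),\ \X^\top g+V\tY\big\rangle_N=J_2(\wh\nu,g)+K(\wh U,V)
\end{equation}
for all $(g,V)\in\Ssp^{p+1}\times\Stp$. Take $(g,V)=(\wh\nu-\nu^*,\wh V)$ and use \eqref{eq:penalty} to obtain
\begin{equation}\label{eq:basic}
\PP_O\|D(\wh u,\wh V)\|_N^2+K(\wh V)
\le\PP_O\langle\xi,D(\wh u,\wh V)\rangle_N+\tfrac14J_2(\nu^*)-K(U^*,\wh V).
\end{equation}

\emph{Step 2 (the linear term).} We have
\[
\PP_O\langle\zeta,D(u,V)\rangle_N
=\langle\PP_O(\X\zeta),u\rangle_N+\langle\PP_O(\zeta\otimes\eps),V\rangle_N .
\]
Lemma \ref{lem:spline} also gives
\begin{align*}
\|\xi_i-\zeta_i\|_N&\le Ch^{d+1}(|\X_i|+\|\eps_i\|),\\
\|D_i(u,V)\|_N&\le C(|\X_i|+\|\eps_i\|)(\|u\|+\|V\|).
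\end{align*}
By the Cauchy--Schwarz inequality and Lemma \ref{lem:average}, it follows that
\begin{equation}\label{eq:score}
|\PP_O\langle\xi,D(u,V)\rangle_N|\le O_p(\delta)(\|u\|+\|V\|).
\end{equation}

\emph{Step 3 (the quadratic term).} Expand
\[
\PP_O\|D(u,V)\|^2=\PP_O\|\X^\top u\|^2+2\langle u,V\PP_O(\X\eps)\rangle+\PP_O\|V\eps\|^2 .
\]
By Lemma \ref{lem:average}, the first term is at least $c\|u\|^2$. The second is bounded in absolute value by
\[
O_p(n^{-1/2})\|u\|\,\|V\|\le\tfrac c2\|u\|^2+O_p(n^{-1})\|V\|^2 .
\]
The third is nonnegative, and since $V(z,\cdot)\in\Ssp$ it satisfies
\[
\PP_O\|V\eps\|^2=\int_\Omega\big\langle V(z,\cdot),\PP_O(\eps\otimes\eps)V(z,\cdot)\big\rangle\,dz
\ge\{\kappa-O_p(n^{-1/2})\}\|V\|^2 .
\]
It is therefore at least $\kappa_*\|V\|^2/2$. Lemma \ref{lem:spline}(1) gives $K(V)\asymp r_\tau\|V\|^2$. Because $ns\to\infty$ and $s=O(1)$, we conclude that
\begin{equation}\label{eq:curvature}
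\begin{aligned}
\PP_O\|D(u,V)\|_N^2+K(V)&\ge c\|u\|^2+\{cs-O_p(n^{-1})\}\|V\|^2\\
&\ge cs(\|u\|+\|V\|)^2 .
\end{aligned}
\end{equation}

\emph{Step 4 (conclusion).} By Lemma \ref{lem:spline}, $J_2(\nu^*)\le C\rho\le C\delta^2$ and $|K(U^*,\wh V)|\le Cr_\tau\|\wh V\|$. Put $m=\|\wh u\|+\|\wh V\|$. Inserting \eqref{eq:score} and \eqref{eq:curvature} into \eqref{eq:basic} gives
\[
csm^2\le O_p(\delta+r_\tau)\,m+C\delta^2 .
\]
Hence $m=O_p\{(\delta+r_\tau)/s+\delta/s^{1/2}\}$. The second term is absorbed by the first because $s=O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under either condition, $s\ge c\delta$ and $s\ge r_\tau$. Thus Proposition \ref{prop:second} applies, and it shows that $\|\wh V\|$ and $\|\wh U\|$ are $O_p(1)$. The definition of $\wh u$ and the relation $\alpha_0=\nu_0+U\beta_0$ give
\begin{equation}\label{eq:error}
\wh\alpha-\alpha_0=\wh u+\wh U(\wh\beta-\beta_0)+(\nu^*-\nu_0)+(U^*-U)\beta_0 .
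\end{equation}
For the oracle estimator the second term is absent. The last three terms are $O_p(\delta)$ by Theorem \ref{thm:first} and Lemma \ref{lem:spline}. Since $n_O\le n$, it remains to show that $\|\wh u\|=O_p(\delta)$.

Under (i) we have $s\ge c$ and $r_\tau=O(\delta)$, so this is the conclusion of Proposition \ref{prop:second}.

Under (ii), take $(g,V)=(\wh u,0)$ in \eqref{eq:normal}. Since $\wh\nu=\wh u+\nu^*-\wh V\beta_0$,
\begin{align*}
\PP_O\|\X^\top\wh u\|_N^2
={}&\PP_O\langle\xi,\X^\top\wh u\rangle_N-\langle\wh V\PP_O(\X\eps),\wh u\rangle_N\\
&+J_2(\wh V\beta_0,\wh u)-J_2(\wh u+\nu^*,\wh u).
\end{align*}
Bound the four terms on the right by \eqref{eq:score}, Lemma \ref{lem:average}, Lemma \ref{lem:spline}(1) and \eqref{eq:penalty}, in that order. This gives
\[
c\|\wh u\|^2\le\big\{O_p(\delta)+O_p(n^{-1/2})\|\wh V\|+C\rho h^{-4}\|\wh V\|\big\}\|\wh u\|+C\delta^2 .
\]
The expression in braces is $O_p(\delta)$, so $\|\wh u\|=O_p(\delta)$.
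\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:source} and \ref{cor:ridge}]
We check our assumptions against those of \cite{W}. Assumption \ref{B:mesh} follows from A1 and the evenly spaced voxels used there. Assumption \ref{B:penalty} follows from A7, or from its modified form in Corollary \ref{cor:ridge}.

Assumption \ref{B:smooth} follows from A2 and convention (a). That convention is itself a consequence of A2 when $r=0$ or $d\ge6r+3$. In those cases every $g\in\mathcal W^{d+1,\infty}(\Omega)$ is within $Ch^{d+1}\|g\|_{\mathcal W^{d+1,\infty}}$ of $\Ssp$ in the supremum norm, where $C$ depends on the shape of the mesh but not on $g$ or $h$. For $r=0$ this is Lagrange interpolation. For $d\ge6r+3$ it is \cite[Theorem 3.5.2]{Lai}, as restated in \cite[Lemma 1]{Li}.

Assumption \ref{B:design} follows from A4, A6 and (b), since $\Pr(R=1\mid\X)\ge c$. By A5 and A8, $\X_i$, $\eps_i$ and $\zeta_i$ are mutually independent. Given $\X_i$, the pair $(\eps_i,\zeta_i)$ is a function of $(Y_i,\tY_i)$, so (b) makes it independent of $(\X_i,R_i)$. The variance bounds in Assumption \ref{B:error} are part of A3 and A8. The fourth-moment bound follows from the moment conditions of A3, because a process with Karhunen--Lo\`eve eigenvalues $\mu_k$ and scores $Z_k$ has squared norm $\sum_k\mu_kZ_k^2$, and
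\[
\E\Big(\sum_k\mu_kZ_k^2\Big)^2\le\Big(\sum_k\mu_k\Big)^2\sup_k\E Z_k^4 .
\]

Finally, A5 gives $\kappa\ge c$ and A7 gives $r_\tau=O(\delta)$. Corollary \ref{cor:source} is thus Theorem \ref{thm:main}(i).

For Corollary \ref{cor:ridge}, let $\lambda=\max_\ell\lambda_\ell$ and take $\rho=C\lambda/(nN)$. By A7, $\delta\asymp n^{-1/2}$. By A1 and A7,
\[
n(\rho h^{-4})^2=C^2\,\frac{\lambda}{nNh^5}\cdot\frac{\lambda}{Nh^3}\to0 .
\]
Hence Theorem \ref{thm:main}(ii) applies.
\end{proof}

\subsection{Necessity of the Three Conventions}\label{ssec:examples}

This subsection is not needed for the proofs above. Let $\Omega=[0,1]^3$, $p=0$ and $d=r=5$, so that $\Ssp$ is the fixed space of polynomials of degree at most five. Take
\[
h\asymp n^{-1/10},\qquad N\asymp n^{1/3},\qquad \lambda_0=1/\log n,\qquad r_\tau=1/n,\qquad\beta_0=0 .
\]
Let $\eps_i$ be standard Gaussian in $(\Ssp,\|\cdot\|)$, so that $\kappa=1$, and put $Z_i=\int_\Omega\eps_i$. Let $\zeta_i$ be the sum of an independent standard normal variable $Z_i'$ and independent standard normal voxel noise. Unless stated otherwise, $U=0$, $R_i=1$ and $\lambda_0'=\lambda_0/W_O$. The weights are the true inverse probabilities, which are constant.

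Each of the following examples satisfies A1--A8 as printed, together with two of the three conventions. In each, \eqref{eq:rate} would assert an error of $O_p(n^{-1/2})$.

\smallskip
\emph{Without (a).} Let $\alpha_0(z)=z_1^6$, where $z_1$ now denotes the first coordinate of $z$. Since $\wh\alpha\in\Ssp$, the error is bounded away from zero.

\smallskip
\emph{Without (b).} Let $\alpha_0=0$, $U\equiv1$ and $R_i=\mathbf 1\{Z_i>Z_i'\}$. Then $Y_i$ equals $Z_i+Z_i'$ plus voxel noise, so it is independent of $R_i$. The dimension is fixed and the penalties vanish in the limit. By the law of large numbers, $\wh U$ converges, and $\wh\nu$ converges to the intercept in the linear regression of $Z+Z'$ on $Z$ given $Z>Z'$. Under this conditioning, $Z+Z'$ has mean zero, $Z$ has positive mean, and their covariance is one. The intercept is therefore negative. Since $\wh\beta\to0$ in probability, $\wh\alpha$ is inconsistent.

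\smallskip
\emph{Without (c).} Let $\alpha_0(z)=z_1^2$ and $\lambda_0'=\lambda_0$. Then $\rho=\lambda_0/N$ satisfies $n^{1/2}\rho\to\infty$. Here $\nu^*=\alpha_0$, $U^*=0$ and $\xi_i=\zeta_i$. By Proposition \ref{prop:second}, $\wh u=\wh\nu-\alpha_0$ and $\wh U$ tend to zero in probability. Taking $(g,V)=(\alpha_0,0)$ in \eqref{eq:normal} gives
\[
\langle\wh u,\alpha_0\rangle_N=-\rho\{\cE(\alpha_0)+o_p(1)\}+O_p(n^{-1/2}),\qquad \cE(\alpha_0)=4 .
\]
By \eqref{eq:error}, $\|\wh\alpha-\alpha_0\|\ge c\rho$ with probability tending to one, so \eqref{eq:rate} fails.

\begin{thebibliography}{99}

\bibitem{PPI} A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan and T. Zrnic. Prediction-powered inference. \emph{Science}, 382:669--674, 2023.

\bibitem{CGL} H. Cardot, C. Goga and P. Lardin. Uniform convergence and asymptotic confidence bands for model-assisted estimators of the mean of sampled functional data. arXiv:1204.6382, 2012.

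\bibitem{CC} Y.-H. Chen and H. Chen. A unified approach to regression analysis under double-sampling designs. \emph{Journal of the Royal Statistical Society, Series B}, 62:449--460, 2000.

\bibitem{DGH} M. Dagdoug, C. Goga and D. Haziza. Model-assisted estimation in high-dimensional settings for survey data. arXiv:2012.07385, 2020.

\bibitem{HH} P. Hall and J. L. Horowitz. Methodology and convergence rates for functional linear regression. \emph{Annals of Statistics}, 35:70--91, 2007.

\bibitem{Lai} M.-J. Lai. \emph{On Construction of Bivariate and Trivariate Vertex Splines on Arbitrary Mixed Grid Partitions}. PhD thesis, Texas A\&M University, 1989.

\bibitem{LS} M.-J. Lai and L. L. Schumaker. \emph{Spline Functions on Triangulations}. Cambridge University Press, 2007.

\bibitem{Li} X. Li, S. Yu, Y. Wang, G. Wang, L. Wang and M.-J. Lai. Nonparametric regression for 3D point cloud learning. \emph{Journal of Machine Learning Research}, 25, 2024. Cited from arXiv:2106.04255.

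\bibitem{McCaw} Z. R. McCaw, J. Gao, X. Lin and J. Gronsbell. Synthetic surrogates improve power for genome-wide association studies of partially missing phenotypes in population biobanks. \emph{Nature Genetics}, 56, 2024.

\bibitem{SSW} C.-E. S\"arndal, B. Swensson and J. Wretman. \emph{Model Assisted Survey Sampling}. Springer, 1992.

\bibitem{vdG} S. van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem{W} G. Wang, Y. Long, S. Yu, Z. Gu and L. Wang. Synthetic surrogate functional regression (SSFR): a robust framework for estimating spatially varying covariate effects in surrogate-augmented neuroimaging. arXiv:2611.27791, 2026.

\bibitem{ZL} Y. Zhang and H. Li. Generation-powered inference for distribution-valued outcomes. arXiv:2608.14542, 2026.

\end{thebibliography}

\end{document}
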